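\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Dimension-Free Convergence for the Sparse Group Fused Lasso\\ \smallskip \Large One Predictor at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The sparse group fused lasso (SGFL) segments a regression model with $p$ predictors over $T$ time points. Degras (2019) gave a hybrid algorithm for it and a convergence theorem with no rate. The rates known for splitting methods carry a factor polynomial in $T$. This article replaces the global step of the hybrid algorithm with a reweighted sweep through the predictors. The resulting method is deterministic and monotone, needs no tuning, and takes nearly linear time per iteration. After $n$ iterations its error is essentially that of FISTA with an exact proximal operator, plus $24P^\ast\log(nT)/n$, where $P^\ast$ is the total variation penalty of a minimizer. Nothing is assumed about the design, the weights, or the solution. In signal denoising, relative error $\epsilon$ is reached in $O(\log(Tp)/\epsilon)$ sweeps for all data. For minimizers with $K$ segments, a second scheme attains the rate $K/n^2$ up to logarithms, again with no polynomial factor in $T$ or $p$.
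\end{abstract}

\section{Introduction}

A regression relationship that is observed for a long time seldom stays fixed. Model segmentation deals with this by cutting the time range into a few pieces and fitting one model on each. Both the length of the series and the number of predictors can be large, so it matters how the computational effort grows with them.

We work with responses $y_t\in\mathbb R^d$, predictor matrices $X_t\in\mathbb R^{d\times p}$, and the model $y_t=X_t\beta_t+\varepsilon_t$ ($1\le t\le T$). The vectors $\beta_t$ are expected to be sparse and to change rarely.

\subsection*{Sparse Group Fused Lasso}

Degras \cite{Degras} estimates $\beta=(\beta_1,\ldots,\beta_T)\in\mathbb R^{pT}$ by minimizing
\begin{equation}\label{objective}
F(\beta)=f(\beta)+\lambda_1\|\beta\|_1+P(\beta),
\end{equation}
where $\lambda_1,\lambda_2,w_t\ge0$ and
$$
f(\beta)=\frac12\sum_{t=1}^T\|y_t-X_t\beta_t\|_2^2,\qquad
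P(\beta)=\sum_{t=1}^{T-1}\|A_t\beta\|_2,\qquad
A_t\beta=\lambda_2w_t(\beta_{t+1}-\beta_t).
$$
His hybrid algorithm applies local moves to single blocks and to chains of fused blocks, and takes a steepest descent step when these moves stall. His main result \cite[Theorem 2]{Degras} states that the objective decreases to its minimum as the stopping tolerance goes to zero. It gives no bound on the work required, and its proof rests on there being finitely many segmentations, namely $2^{T-1}$.

We use the following notation throughout. The starting point is $\beta^0$, and $F_0=F(\beta^0)$ is assumed positive, since otherwise $\beta^0$ is optimal. We fix a positive number $L\ge\max_t\|X_t'X_t\|_2$. For a minimizer $\beta^\ast$ of $F$, we set
$$F^\ast=F(\beta^\ast),\qquad P^\ast=P(\beta^\ast),\qquad D=\|\beta^\ast-\beta^0\|_2,$$
and we let $K$ be its number of segments. Note that $P^\ast\le F^\ast\le F_0$. The time course of predictor $i$ is $\beta_{\cdot i}\in\mathbb R^T$. A \emph{pass} means $O(Tp(d+\log T))$ exact arithmetic operations, which is nearly linear in the size of the data.

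\subsection*{Related work}

\paragraph{Splitting and smoothing methods.}
Smoothing \cite{SPG} and primal-dual splitting \cite{Condat} have linear cost per iteration and converge at the rate $O(1/n)$. The best bound in this family belongs to the accelerated primal-dual methods \cite{CLO,KYW}. For \eqref{objective} with unit weights it is of order
\begin{equation}\label{known}
\frac{LD^2}{n^2}+\frac{\lambda_2\sqrt T\,D}{n}.
\end{equation}
Bounds of this form are optimal for general saddle point problems accessed through matrix-vector products \cite{OX}. If $\beta^0=0$ and the vectors $\beta_t^\ast$ have norm of order one, the second term is of order $\lambda_2T/n$, however few change points there are.

\paragraph{Active set and interior point methods.}
Cut pursuit \cite{RL} refines a partition, much as the hybrid algorithm does. The active jump method \cite{TW} has a global $O(1/n)$ rate for vector-valued total variation, but it solves a restricted problem at every iteration and has no lasso term. Interior point methods \cite{XY,DLY} depend only logarithmically on the accuracy. They work with dense blocks of order $p$, so their cost is not nearly linear in the data when $p\gg d$.

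\paragraph{Reweighting methods.}
Weiszfeld's algorithm and reweighted least squares majorize $\|\theta\|_2$ by $(\|\theta\|_2^2/\eta+\eta)/2$. Logarithmic and entropic potentials in the weights $\eta$ were used to analyze damped versions in \cite{SV,Bonifaci}, and we borrow this device. For $\ell_1$ regression with $m$ terms, \cite{EV} obtains $O(m^{1/3}\epsilon^{-2/3}\log(1/\epsilon)+\epsilon^{-2}\log m)$ iterations, building on the width reduction of \cite{CKMST}. Linear rates are known under a null space property \cite{KMS}.

\paragraph{Resource sharing.}
The idea of treating blocks one after another, while raising the prices of the resources they use, comes from multicommodity flow \cite{GK,Radzik}. The closest work in technique is that of Chen, Graur and Sidford \cite{CGS}. They minimize a block-separable function plus the largest of $m$ loads measured in $\ell_1$, with $m^{o(1)}/\epsilon$ calls to each block, by nesting iterative refinement inside an extragradient method. Problem \eqref{objective} has a sum of Euclidean norms and a loss that couples the blocks. We handle it in a single loop, with one logarithmic factor in the iteration count.

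\subsection*{Contributions and organization of the paper}

\begin{enumerate}
\item We show that one sweep through the predictors can stand in for the proximal operator of the two penalties, at the price of an error that telescopes (Theorem \ref{thm:sweep}).

\item Our main result (Theorem \ref{thm:main}) makes the convergence theorem of \cite{Degras} quantitative, for the hybrid algorithm with this sweep as its global step:
$$F(\beta^n)-F^\ast\le\frac{2LD^2+16F_0/T}{n^2}+\frac{24P^\ast\log(nT)}{n}.$$
We call this bound dimension-free because, given $LD^2$, $P^\ast$ and $F_0$, it does not involve $p$ and grows only logarithmically with $T$. For $\beta^0=0$ and unit weights one always has $P^\ast\le2\lambda_2\sqrt TD$. In the situation described after \eqref{known} one has $P^\ast=O(\lambda_2K)$, so the leading term improves by a factor of order $T/(K\log(nT))$.

\item We obtain an $n^{-2}$ rate, up to logarithms, whose constant is governed by the number $K$ of segments of the solution (Theorem \ref{thm:few}). The value of $K$ need not be known.
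\end{enumerate}

To our knowledge, these are the first dimension-free rates for the SGFL at nearly linear cost per iteration. Section \ref{sec:overview} outlines the method. Section \ref{sec:details} gives the algorithms and states the theorems. Section \ref{sec:examples} compares methods on two explicit instances, and Section \ref{sec:discussion} discusses limitations and extensions. The proofs are in the appendices.

\section{Algorithm overview}\label{sec:overview}

\subsection*{Optimization strategy}

Splitting methods move information by a bounded number of time points per iteration. To avoid this, we optimize the entire time course of one predictor at once. The predictors communicate through one positive weight $\eta_t$ per time increment, which serves as an estimate of $\|A_t\beta^\ast\|_2$. Each iteration has four steps.

\medskip
\noindent\fbox{\begin{minipage}{0.96\linewidth}
\begin{description}
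\item[Step 1.] Linearize the loss at an extrapolated point.
\item[Step 2.] Visit the predictors in turn. For each one, solve exactly a scalar problem in which total variation is replaced by a weighted Huber penalty.
\item[Step 3.] Update the weights, and average the result of Step 2 with the current solution.
\item[Step 4.] Keep the better of the average and the current solution. If desired, improve it by the block and fusion moves of \cite{Degras}.
\end{description}
\end{minipage}}

\subsection{Weights that react within a sweep}

With fixed weights, the quadratic majorant of $P$ separates over the predictors. The difficulty is that many predictors may then jump at a time where $\eta_t$ is far too small, and a multiplicative update of $\eta_t$ cannot pay for the resulting error. We prevent this in two ways. The Huber penalty limits the contribution of any one predictor. In addition, once the predictors already visited have made heavy use of time $t$, the weight offered to the remaining ones is raised.

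\subsection{Few change points}

An underestimated weight harms the analysis only at a change point of $\beta^\ast$. If the weights are allowed to decrease only slowly, each of them can double only a logarithmic number of times. Hence about $K\log T$ reweighting rounds suffice, and the rest of the budget can be spent on accelerated inner iterations. This leads to Theorem \ref{thm:few}.

\section{Algorithm details}\label{sec:details}

\subsection{The scalar problem}

Every subproblem that we need to solve has the form
\begin{equation}\label{scalar}
\min_{x\in\mathbb R^T}\ \sum_{t=1}^T\Big(\frac c2(x_t-u_t)^2+\lambda_1|x_t|\Big)+\sum_{t=1}^{T-1}\chi_t(x_{t+1}-x_t),
\quad \chi_t(s)=\sup_{|g|\le r_t}\Big(gs-\frac{e_tg^2}2\Big),
\end{equation}
with $c>0$, $e_t\ge0$ and $r_t\in[0,\infty]$. The function $\chi_t$ can be a quadratic, a Huber function, or a multiple of the absolute value.

\begin{lemma}\label{lem:dp}
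Problem \eqref{scalar} can be solved exactly in $O(T\log(2T))$ operations.
\end{lemma}

The proof, in Appendix \ref{app:dp}, combines dynamic programming as in \cite{Johnson} with the affine composition trees of \cite{APS}.

\subsection{Sweep through the predictors}

For $\omega>0$, define the Huber function
$$H_\omega(s)=\max_{|v|\le2}\Big(vs-\frac{\omega v^2}2\Big),\qquad\text{whose derivative is}\quad \frac{s}{\max(\omega,|s|/2)}.$$
Algorithm \ref{alg:sweep} applies to a function $h(\beta)=\sum_{i=1}^ph_i(\beta_{\cdot i})$ that separates over the predictors. If $h(\beta)=\frac c2\|\beta-u\|_2^2+\lambda_1\|\beta\|_1$ up to a constant, each of its minimizations is an instance of \eqref{scalar}. The sweep then takes $O(Tp\log(2T))$ operations.

\begin{algorithm}[ht]
\caption{Predictor Sweep}\label{alg:sweep}
\begin{algorithmic}
\REQUIRE $h=\sum_ih_i$, weights $\eta_1,\ldots,\eta_{T-1}>0$
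\ENSURE $z\in\mathbb R^{pT}$, weights $\eta^+$
\STATE $W_t\leftarrow0$ for all $t$
\FOR{$i=1,\ldots,p$}
\STATE $\omega_t\leftarrow\max(\eta_t,W_t/4)$ for all $t$
\STATE $z_{\cdot i}\leftarrow\argmin_{x\in\mathbb R^T}\ h_i(x)+\sum_tH_{\omega_t}\big(\lambda_2w_t(x_{t+1}-x_t)\big)$
\STATE $\theta_{ti}\leftarrow\lambda_2w_t(z_{t+1,i}-z_{ti})$ and $v_{ti}\leftarrow\theta_{ti}/\max(\omega_t,|\theta_{ti}|/2)$ for all $t$
\STATE $W_t\leftarrow W_t+v_{ti}\theta_{ti}$ for all $t$
\ENDFOR
\STATE $\eta_t^+\leftarrow\eta_t+(W_t-\|\theta_t\|_2)/4$ for all $t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sweep}
Let $h=\sum_ih_i$ be real-valued, with $h-\frac c2\|\cdot\|_2^2$ convex for some $c>0$. Then the output of Algorithm \ref{alg:sweep} satisfies $\eta^+>0$ and, for every $b\in\mathbb R^{pT}$,
\begin{equation}\label{sweep}
(h+P)(z)+\frac c2\|b-z\|_2^2\le(h+P)(b)+4\sum_{t=1}^{T-1}\Big(\eta_t-\eta_t^++\|A_tb\|_2\log\frac{\eta_t^+}{\eta_t}\Big).
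\end{equation}
\end{theorem}

Without its last sum, \eqref{sweep} is the inequality satisfied by the exact minimizer of $h+P$. That sum telescopes when the output weights of one sweep are the input of the next.

A first consequence concerns denoising, that is, $X_t=I_p$. This case includes the group fused lasso and the proximal operator of the SGFL penalty. Here $h=f+\lambda_1\|\cdot\|_1$ is itself separable. The number
$$\underline F=\min_\beta\Big\{h(\beta)+p^{-1/2}\sum_t\|A_t\beta\|_1\Big\}$$
is obtained from $p$ instances of \eqref{scalar}. If it is zero, the point attaining it minimizes $F$.

\begin{corollary}\label{cor:denoise}
Let $X_t=I_p$ and $\underline F>0$. Starting from $\eta_t=\underline F/T$, apply Algorithm \ref{alg:sweep} $n$ times to $h$, feeding the output weights back in. The outputs $z^1,\ldots,z^n$ satisfy
$$\min_{k\le n}F(z^k)\le\Big(1+\frac{4+4\log(T\sqrt p)}n\Big)F^\ast.$$
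\end{corollary}

Relative error $\epsilon\in(0,1)$ therefore costs $O(Tp\log(2T)\log(2Tp)/\epsilon)$ operations, whatever $y$, $\lambda_1$, $\lambda_2$ and $w$ are. Both results are proved in Appendix \ref{app:sweep}.

\subsection{Main algorithm}

For general designs we place the sweep inside the accelerated scheme of Auslender and Teboulle \cite{AT}. The result is Algorithm \ref{alg:main}. Apart from the optional moves, one iteration takes one pass.

\begin{algorithm}[ht]
\caption{Hybrid Algorithm with Predictor Sweeps}\label{alg:main}
\begin{algorithmic}
\REQUIRE $\beta^0\in\mathbb R^{pT}$
\STATE Set $\alpha_k=2/(k+1)$ and $\varphi_k=F_0/(kT)^2$ for $k\ge1$
\STATE $z^0\leftarrow\beta^0$ and $\eta^1_t\leftarrow\varphi_1$ for all $t$
\FOR{$k=1,2,\ldots$}
\STATE $x^k\leftarrow(1-\alpha_k)\beta^{k-1}+\alpha_kz^{k-1}$
\STATE Set $h^k(\beta)=f(x^k)+\nabla f(x^k)'(\beta-x^k)+\lambda_1\|\beta\|_1+(L/k)\|\beta-z^{k-1}\|_2^2$
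\STATE Apply Algorithm \ref{alg:sweep} to $(h^k,\eta^k)$ and call the output $(z^k,\eta^{k,+})$
\STATE $\eta_t^{k+1}\leftarrow(k\eta_t^{k,+}+\varphi_{k+1})/(k+1)$ for all $t$
\STATE $\beta^k\leftarrow$ whichever of $\beta^{k-1}$ and $(1-\alpha_k)\beta^{k-1}+\alpha_kz^k$ has the smaller objective
\STATE Optionally, apply to $\beta^k$ any moves that do not increase $F$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For all data, all $\lambda_1,\lambda_2,w_t\ge0$ and every starting point, the values $F(\beta^n)$ produced by Algorithm \ref{alg:main} are nonincreasing. For every $n\ge1$ and every $b\in\mathbb R^{pT}$,
\begin{equation}\label{rate}
F(\beta^n)\le F(b)+\frac{2L\|b-\beta^0\|_2^2+16F_0/T}{n^2}+\frac{24P(b)\log(nT)}{n}.
\end{equation}
In particular, $F(\beta^n)$ decreases to $F^\ast$, and the distance from $\beta^n$ to the set of minimizers tends to zero.
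\end{theorem}

The proof is in Appendix \ref{app:main}. The last sentence is the mode of convergence argued in \cite[Appendix B]{Degras}.

\subsection{Acceleration for few segments}

Algorithm \ref{alg:few} uses a mixture of a Huber function and Weiszfeld's majorant. For $\mu>0$, $0<\sigma\le1$ and $\theta\in\mathbb R^p$, let
$$
\psi_{\mu,\sigma}(\theta)=\frac{\|\theta\|_2^2}{2\mu}+\frac\mu2-(1-\sigma)\frac{(\|\theta\|_2-\mu)_+^2}{2\mu}.
$$
Given positive numbers $\mu_t$, we also define the Euclidean norm
$$\|u\|_\mu^2=L\|u\|_2^2+\sum_t\|A_tu\|_2^2/\mu_t.$$

We rely on the following result \cite[Theorem 4.4]{BT}. Let $\Psi$ be the sum of a continuous convex function and a convex function with $\Lambda$-Lipschitz gradient, and let $\tilde x$ minimize $\Psi$. Then $j$ iterations of FISTA with step $1/\Lambda$ from $x^0$ give
\begin{equation}\label{fista}
\Psi(x^j)-\Psi(\tilde x)\le2\Lambda\|x^0-\tilde x\|^2/(j+1)^2.
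\end{equation}
By a linear change of variables this holds in any Euclidean norm. In the norm $\|\cdot\|_\mu$, the proximal step for $\lambda_1\|\cdot\|_1$ splits into $p$ instances of \eqref{scalar}. Each FISTA iteration below therefore takes one pass.

\begin{algorithm}[ht]
\caption{Slow Reweighting}\label{alg:few}
\begin{algorithmic}
\REQUIRE $\beta^0$, positive integers $q,m,\ell$
\ENSURE the point $\hat\beta$ with smallest objective among $z^0,z^1,\ldots$
\STATE $\sigma\leftarrow m^{-2}$, $\gamma\leftarrow\sigma/q$, $z^0\leftarrow\beta^0$, and $\eta_t^0\leftarrow\|A_t\beta^0\|_2+F_0/T$ for all $t$
\FOR{$k=1,\ldots,5q\ell$}
\STATE $\mu_t\leftarrow q\eta_t^{k-1}/(q+1)$ for all $t$
\STATE Set $\Psi(\beta)=f(\beta)+\lambda_1\|\beta\|_1+\sum_t\psi_{\mu_t,\sigma}(A_t\beta)+\frac{\gamma L}2\|\beta-\beta^0\|_2^2+\frac{\sigma L}2\|\beta-z^{k-1}\|_2^2$
\STATE Starting from $z^{k-1}$, make $8\ell$ consecutive runs of FISTA on $\Psi$ in the norm $\|\cdot\|_\mu$, each with $\Lambda=3$ and $6m$ iterations. Call the result $z^k$
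\STATE $\eta_t^k\leftarrow\max(\mu_t,\|A_tz^k\|_2)$ for all $t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:few}
Let $\beta^\ast$ be a minimizer with $K$ segments. If $q\ge4K$ and $e^\ell\ge4\max(T,q)$, then Algorithm \ref{alg:few} takes $240qm\ell^2$ passes and
$$F(\hat\beta)-F^\ast\le\frac{12\ell P^\ast+LD^2/2}{qm^2}+4e^{-\ell}F_0.$$
\end{theorem}

The proof is in Appendix \ref{app:few}.

\begin{remark}[Unknown $K$]
For $N=4,8,16,\ldots$, run Algorithm \ref{alg:few} for every power of two $q\in[4,N]$, with $m=N/q$ and $\ell=\lceil\log(4TN^2)\rceil$. Completing level $N$ takes $O(N\log^3(NT))$ passes in total. Once $N\ge8K$, one of the runs has $4K\le q<8K$, and its error is at most
$$\frac{K(96\ell P^\ast+4LD^2)+F_0/T}{N^2}.$$
One pass of this schedule can be executed in each iteration of Algorithm \ref{alg:main}, with finished runs supplying the optional moves. Write $B=LD^2+F_0/T$. Up to logarithmic factors, the combined method reaches error $\epsilon$ in
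$$1+\min\Big\{\sqrt{B/\epsilon}+P^\ast/\epsilon,\ \ K+\sqrt{K(B+P^\ast)/\epsilon}\Big\}$$
passes. It remains monotone and free of tuning parameters.
\end{remark}

\section{Two examples}\label{sec:examples}

In both examples $p=d=1$ and $X_t=w_t=\lambda_2=1$.

\paragraph{The original stopping rule.}
Take $T=4$, $\lambda_1=1$, $y=(\delta,\delta,2+\delta,2+\delta)$ and $\beta^0=(\delta,\delta,\delta,\delta)$, with $0<\delta<1/4$. The gradient of $f+\|\cdot\|_1$ at $\beta^0$ is $(1,1,-1,-1)$, so no block move or chain move reduces $F$. The subgradient of minimal norm is $(1,1,-1,-1)/2$, and for $s\ge0$,
$$F(\delta-s,\delta-s,\delta+s,\delta+s)=4+2\delta+2s^2+2|\delta-s|.$$
The line search selects $s=\delta$, for a relative decrease of at most $\delta/2$. With any tolerance $\epsilon\ge\delta/2$, the main algorithm of \cite{Degras} stops there. Comparison with the point $(0,0,\frac12+\delta,\frac12+\delta)$ shows that its error is at least $(\frac12-\delta)^2$. The convergence in \cite[Theorem 2]{Degras} is thus not uniform over bounded data, even for $T=4$, whereas \eqref{rate} is uniform over this family.

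\paragraph{Methods that are local in time.}
Take $\lambda_1=0$, $y=(1,0,\ldots,0)$ and $\beta^0=0$. The constant vector $1/T$ is optimal, because its residuals sum to zero and their partial sums lie in $[-1,1]$. Hence $F^\ast=\frac12-\frac1{2T}$. Any $\beta$ with $\beta_T=0$ satisfies
$$F(\beta)\ge\tfrac12(1-\beta_1)^2+|\beta_1|\ge\tfrac12=F_0.$$
Started at zero, the methods of \cite{SPG,Condat,CLO} extend the support of their iterates by a bounded number of time points per iteration. They need $\Omega(T)$ iterations to reduce the objective at all. With $L=1$, Theorem \ref{thm:main} gives $F(\beta^n)-F^\ast\le10/(Tn^2)$, so seven iterations halve the initial error for every $T$.

\section{Discussion}\label{sec:discussion}

Changing the global step of the hybrid algorithm turns a qualitative convergence statement into explicit dimension-free rates. The bounds concern the modified algorithm and its objective values. They do not assert that the change points are identified exactly after finitely many iterations. We report no numerical experiments, and the constants of Theorem \ref{thm:few} were chosen for ease of proof. When $p$ is small or very high accuracy is required, interior point bounds remain better.

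\subsection*{Extensions}

\paragraph{Loss function.}
Inequality \eqref{rate} only uses that $f$ is nonnegative and convex with $L$-Lipschitz gradient. The same is true of Theorem \ref{thm:few} when a minimizer exists. This covers the logistic loss, and also the elastic net once its ridge term is added to $f$.

\paragraph{Other graphs.}
The proofs of the three error bounds remain valid when the $A_t$ are weighted differences along the edges of any graph, with $T-1$ replaced by the number of edges and $K-1$ by the number of nonzero differences. The chain structure enters only through the cost of the scalar problem.

\subsection*{Future lines of research}

We do not know whether the factor $K$ in Theorem \ref{thm:few} can be removed at nearly linear cost per iteration. It would also be useful to understand how the weights $\eta_t$ can be reused along a path of values $(\lambda_1,\lambda_2)$.

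\appendix

\section{Proof of Lemma \ref{lem:dp}}\label{app:dp}

Let $U_t(x)=\frac c2(x-u_t)^2+\lambda_1|x|$ and define
$$V_1=U_1,\qquad N_t(x)=\min_{\tilde x}\{V_t(\tilde x)+\chi_t(x-\tilde x)\},\qquad V_{t+1}=N_t+U_{t+1}.$$
These functions are finite and convex, and $V_t$ is strongly convex. We represent each of them by the graph $\{(x,g)\}$ of its subdifferential, a curve along which both coordinates are nondecreasing.

The conjugate of $N_t$ equals $V_t^\ast(g)+e_tg^2/2$ for $|g|\le r_t$ and is infinite otherwise. So the curve of $N_t$ is obtained from that of $V_t$ in two operations. First apply the map $(x,g)\mapsto(x+e_tg,g)$. Then, if $r_t<\infty$, replace the parts beyond the heights $\pm r_t$ by horizontal rays.

To add $U_{t+1}$, apply the map $(x,g)\mapsto(x,g+c(x-u_{t+1}))$ and cut the curve at a point with $x=0$. Move the left part down by $\lambda_1$ and the right part up by $\lambda_1$, and join them by a vertical segment.

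All the curves are therefore polygonal, with at most four new vertices per time point. We store the vertices in order in a balanced binary tree, and the directions of the two end rays separately. Each node carries a pending affine map for its subtree, which is passed on to its children whenever the node is visited. Searching by either coordinate, splitting, joining, and applying an affine map to a whole tree each take $O(\log(2T))$ operations. The forward recursion thus costs $O(T\log(2T))$.

The optimal $x_T$ is the abscissa at height $0$ on the curve of $V_T$. We then undo the recorded memory changes in reverse order. Given $x_{t+1}$, we look up any $g\in\partial N_t(x_{t+1})$ and then the unique $x_t$ with $g\in\partial V_t(x_t)$. Since $x_{t+1}\in\partial N_t^\ast(g)=x_t+\partial\chi_t^\ast(g)$, this $x_t$ attains the minimum defining $N_t(x_{t+1})$. The backward recursion has the same cost as the forward one. $\square$

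\section{Proofs of Theorem \ref{thm:sweep} and Corollary \ref{cor:denoise}}\label{app:sweep}

The main step is to show that the additive update of the weights dominates a multiplicative one, however large $v_t=(v_{t1},\ldots,v_{tp})$ may be.

\begin{lemma}\label{lem:growth}
For every $t$, Algorithm \ref{alg:sweep} satisfies $\eta_t^+\ge\eta_t\exp\big((\|v_t\|_2-1)/4\big)$.
\end{lemma}

\begin{proof}
Drop the index $t$. Let $S_i=\sum_{j\le i}v_j\theta_j$, so that $S_0=0$ and the final value of $W$ is $S_p$. Put
$$m_i=\max(\eta,\ S_{i-1}/4,\ |\theta_i|/2).$$
Then $\theta_i=m_iv_i$ and $|v_i|\le2$, so that $0\le S_i-S_{i-1}=m_iv_i^2\le4m_i$. We claim that
\begin{equation}\label{mi}
\max(\eta,S_i/8)\le m_i\le\max(\eta,W/4).
\end{equation}
The lower bound follows from $S_i\le S_{i-1}+4m_i\le8m_i$. For the upper bound, the only case to check is $m_i=|\theta_i|/2$. In that case $|v_i|=2$, and so $4m_i=S_i-S_{i-1}\le W$.

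\emph{Case $W\le4\eta$.} By \eqref{mi}, every $m_i$ equals $\eta$. With $r=\|v\|_2$ we get $\|\theta\|_2=\eta r$ and $W=\eta r^2$, hence $r\le2$. Set $x=r-1\in[-1,1]$. Since $e^s\le1+s+s^2$ for $|s|\le1$,
$$\eta^+/\eta=1+(r^2-r)/4=1+x/4+x^2/4\ge e^{x/4}.$$

\emph{Case $W>4\eta$.} The upper bound in \eqref{mi} gives $\|\theta\|_2^2=\sum_im_i(S_i-S_{i-1})\le W^2/4$. It follows that $\eta^+\ge\eta+W/8=\eta e^\kappa$, where $\kappa=\log(1+W/(8\eta))$. The lower bound gives $m_i\ge(\eta+S_i/8)/2$, and therefore
$$\|v\|_2^2=\sum_i\frac{S_i-S_{i-1}}{m_i}\le\int_0^W\frac{2\,ds}{\eta+s/8}=16\kappa.$$
Thus $\|v\|_2\le4\sqrt\kappa\le1+4\kappa$, which is the claim.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:sweep}.}
Lemma \ref{lem:growth} shows that $\eta^+>0$. We have $\theta_t=A_tz$, and $v_{ti}$ is the derivative at $\theta_{ti}$ of the Huber function used for predictor $i$. The optimality conditions of the $p$ scalar problems together say that $-\sum_tA_t'v_t\in\partial h(z)$. By strong convexity,
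$$h(z)+\frac c2\|b-z\|_2^2\le h(b)+\sum_tv_t'(A_tb-\theta_t).$$
Add $P(z)=\sum_t\|\theta_t\|_2$ to both sides and apply the Cauchy--Schwarz inequality:
$$(h+P)(z)+\frac c2\|b-z\|_2^2\le(h+P)(b)+\sum_t\Big(\|\theta_t\|_2-v_t'\theta_t+\|A_tb\|_2(\|v_t\|_2-1)\Big).$$
By the definition of $\eta^+$, we have $\|\theta_t\|_2-v_t'\theta_t=4(\eta_t-\eta_t^+)$. By Lemma \ref{lem:growth}, we have $\|v_t\|_2-1\le4\log(\eta_t^+/\eta_t)$. $\square$

\paragraph{Proof of Corollary \ref{cor:denoise}.}
For $a\ge0$ and $x,\varphi>0$, with the convention $0\log0=0$,
\begin{equation}\label{log}
a\log(x/\varphi)-x\le a\log(a/\varphi).
\end{equation}
Since $h\ge0$ and $p^{-1/2}\|\theta\|_1\le\|\theta\|_2\le\|\theta\|_1$, we have $\underline F\le F^\ast\le\sqrt p\,\underline F$. Let $a_t=\|A_t\beta^\ast\|_2$, so that $\sum_ta_t\le F^\ast$. Summing \eqref{sweep} with $b=\beta^\ast$ over the sweeps, and applying \eqref{log} to the final weights, gives
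$$\sum_{k=1}^n\big(F(z^k)-F^\ast\big)\le4\sum_t\Big(\frac{\underline F}T+a_t\log\frac{Ta_t}{\underline F}\Big)\le4F^\ast\big(1+\log(T\sqrt p)\big).\quad\square$$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Monotonicity holds by construction. We may therefore assume $F(b)\le F_0$. Write $a_t=\|A_tb\|_2\le F_0$ and $\Delta_k=F(\beta^k)-F(b)$.

\paragraph{One iteration.}
The function
$$G(\beta)=f(x^k)+\nabla f(x^k)'(\beta-x^k)+\lambda_1\|\beta\|_1+P(\beta)$$
is convex and lies below $F$. The point $\tilde\beta=(1-\alpha_k)\beta^{k-1}+\alpha_kz^k$ satisfies $\tilde\beta-x^k=\alpha_k(z^k-z^{k-1})$. As $\nabla f$ is $L$-Lipschitz and $\alpha_k/2\le1/k$,
$$F(\beta^k)\le G(\tilde\beta)+\frac{L\alpha_k^2}2\|z^k-z^{k-1}\|_2^2\le(1-\alpha_k)F(\beta^{k-1})+\alpha_k(h^k+P)(z^k).$$
Theorem \ref{thm:sweep} with $c=2L/k$ gives
$$(h^k+P)(z^k)\le F(b)+\frac Lk\big(\|b-z^{k-1}\|_2^2-\|b-z^k\|_2^2\big)+4\sum_tR_t^k,$$
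where $R_t^k=\eta_t^k-\eta_t^{k,+}+a_t\log(\eta_t^{k,+}/\eta_t^k)$. Combining the two displays and multiplying by $k(k+1)/2$ yields
$$\frac{k(k+1)}2\Delta_k\le\frac{(k-1)k}2\Delta_{k-1}+L\big(\|b-z^{k-1}\|_2^2-\|b-z^k\|_2^2\big)+4\sum_tkR_t^k.$$
Summing over $k$, we obtain
\begin{equation}\label{sum}
\frac{n(n+1)}2\Delta_n\le L\|b-\beta^0\|_2^2+4\sum_t\sum_{k=1}^nkR_t^k.
\end{equation}

\paragraph{Summing the errors.}
Fix $t$ and let $\pi_k=k\eta_t^k$. Then $\pi_1=\varphi_1$ and $\pi_{k+1}=k\eta_t^{k,+}+\varphi_{k+1}$. In particular $\pi_k\ge\varphi_k\ge\varphi_n$ for $k\le n$, and
$$kR_t^k\le\pi_k-\pi_{k+1}+\varphi_{k+1}+ka_t\log(\pi_{k+1}/\pi_k).$$
Summation by parts gives
$$\sum_{k=1}^nk\log\frac{\pi_{k+1}}{\pi_k}=\sum_{k=1}^n\log\frac{\pi_{n+1}}{\pi_k}\le n\log\frac{\pi_{n+1}}{\varphi_n}.$$
We now use \eqref{log} with $a=na_t$, together with $na_t/\varphi_n\le n^3T^2$:
$$\sum_{k=1}^nkR_t^k\le\sum_{k=1}^{n+1}\varphi_k-\pi_{n+1}+na_t\log\frac{\pi_{n+1}}{\varphi_n}\le\frac{2F_0}{T^2}+3na_t\log(nT).$$
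Summing over $t$ and inserting the result in \eqref{sum} proves \eqref{rate}.

\paragraph{Convergence.}
The objective is a continuous coercive function of the linear image $\big((X_t\beta_t)_t,\lambda_1\beta,(A_t\beta)_t\big)$ of $\beta$. It is thus invariant under translations by the kernel of this linear map, and coercive on the orthogonal complement of the kernel. Hence minimizers exist, and every minimizing sequence approaches the set of minimizers. Taking $b=\beta^\ast$ in \eqref{rate} shows that $(\beta^n)$ is such a sequence. $\square$

\section{Proof of Theorem \ref{thm:few}}\label{app:few}

There are $M=5q\ell$ rounds of $48m\ell$ FISTA iterations each, which gives the number of passes. Let $\tau=1/(q+1)$ and $a_t=\|A_t\beta^\ast\|_2$. We will use the relations $(1-\tau)/q=\tau$, $\gamma(1-\tau)=\sigma\tau$ and $\gamma\le1/4$. For $\eta>0$, define the jointly convex function
$$E(\beta,\eta)=f(\beta)+\lambda_1\|\beta\|_1+\frac{\gamma L}2\|\beta-\beta^0\|_2^2+\frac12\sum_t\Big(\frac{\|A_t\beta\|_2^2}{\eta_t}+\eta_t\Big)\ \ge\ F(\beta),$$
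and set
$$F^\circ=F^\ast+\gamma LD^2/2,\qquad g_k=E(z^k,\eta^k)-F^\circ,\qquad\Gamma_k=g_k+\gamma\sum_t\eta_t^k.$$
If some $g_k$ is negative, then $F(z^k)<F^\circ$ and the theorem holds. We therefore assume that every $g_k\ge0$.

When studying round $k$, we write $(\bar z,\bar\eta)=(z^{k-1},\eta^{k-1})$ and $(z,\eta)=(z^k,\eta^k)$. Thus $\mu=(1-\tau)\bar\eta$. We also put $\rho_t=\rho_t^k=\eta_t/\mu_t-1\ge0$.

\paragraph{The inner problem.}
Let $\tn{(u,s)}^2=L\|u\|_2^2+\sum_ts_t^2/\mu_t$, with associated inner product $\langle\cdot,\cdot\rangle$. On the convex set $\mathcal D=\{(\beta,\zeta):\zeta_t\ge\max(\mu_t,\|A_t\beta\|_2)\text{ for all }t\}$, define
$$J(\beta,\zeta)=E(\beta,\zeta)+\frac\sigma2\tn{(\beta-\bar z,\zeta-\mu)}^2.$$
On $\mathcal D$ this function is nondecreasing in each $\zeta_t$, and its value at the smallest admissible $\zeta$ is $\Psi(\beta)$. Hence $\min_{\mathcal D}J=\min\Psi\ge0$ and $J(z,\eta)=\Psi(z)$. Note also that $(\bar z,\bar\eta)\in\mathcal D$.

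The function $(\|\theta\|_2-\mu_t)_+^2/2$ is half the squared distance to a ball, so it is convex with $1$-Lipschitz gradient. It follows that $\psi_{\mu_t,\sigma}$ is $(\sigma/\mu_t)$-strongly convex with $(1/\mu_t)$-Lipschitz gradient. In the norm $\|\cdot\|_\mu$, the smooth part of $\Psi$ is therefore $\sigma$-strongly convex, and its gradient has Lipschitz constant at most $1+\gamma+\sigma\le3$. By \eqref{fista}, each run of FISTA multiplies $\Psi-\min\Psi$ by at most $12/(36\sigma m^2)=1/3$. Consequently,
\begin{equation}\label{inner}
J(z,\eta)\le J(\bar z,\bar\eta),\qquad J(z,\eta)-\min_{\mathcal D}J\le e^{-8\ell}J(\bar z,\bar\eta).
\end{equation}

\paragraph{Monotonicity and growth of the weights.}
Since $(\bar\eta_t-\mu_t)/\mu_t=1/q$, convexity gives
$$\frac{(\eta_t-\mu_t)^2}{2\mu_t}\ge\frac{(\bar\eta_t-\mu_t)^2}{2\mu_t}+\frac{\eta_t-\bar\eta_t}q.$$
Together with the first inequality in \eqref{inner}, this shows that
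\begin{equation}\label{mono}
\Gamma_k\le\Gamma_{k-1}.
\end{equation}
Initially $E(z^0,\eta^0)\le3F_0/2$ and $\gamma\sum_t\eta_t^0\le F_0/2$. Hence $\Gamma_k+F^\circ\le2F_0$ for all $k$. This implies $\eta_t^k\le4F_0$, and also
$$J(\bar z,\bar\eta)=E(\bar z,\bar\eta)+\frac\sigma{2q^2}\sum_t\mu_t\le\Gamma_{k-1}+F^\circ\le2F_0.$$
As $\eta_t^0\ge F_0/T$, we have for every $t$
\begin{equation}\label{budget}
\sum_{k=1}^M\log(1+\rho_t^k)=\log\frac{\eta_t^M}{\eta_t^0}+M\log\Big(1+\frac1q\Big)\le\log(4T)+5\ell\le6\ell.
\end{equation}
Finally, set $\alpha=e^{-6\ell}$. In every round, $\mu_t\ge(1+1/q)^{-M}F_0/T\ge\alpha F_0\ge\alpha a_t$.

\paragraph{Contraction.}
Let $\xi=(z,\eta)$, $\xi_0=(\bar z,\mu)$ and $\nu=(\beta^\ast-\bar z,a)$. The comparison point
$$\xi^\circ=\xi_0+\tau\nu=\big((1-\tau)\bar z+\tau\beta^\ast,\ (1-\tau)\bar\eta+\tau a\big)$$
belongs to $\mathcal D$. The Cauchy--Schwarz inequality gives
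$$\frac{\|(1-\tau)A_t\bar z+\tau A_t\beta^\ast\|_2^2}{(1-\tau)\bar\eta_t+\tau a_t}\le(1-\tau)\frac{\|A_t\bar z\|_2^2}{\bar\eta_t}+\tau a_t.$$
Using the strong convexity of the term in $\gamma$, and $\gamma\tau(1-\tau)=\sigma\tau^2$, we deduce
\begin{equation}\label{compare}
E(\xi^\circ)\le(1-\tau)E(\bar z,\bar\eta)+\tau F^\circ-\frac{\sigma\tau^2L}2\|\beta^\ast-\bar z\|_2^2.
\end{equation}
By \eqref{inner}, $J(\xi)\le J(\xi+\alpha(\xi^\circ-\xi))+2e^{-8\ell}F_0$. In this inequality we use the convexity of $E$, expand the square, and divide by $\alpha$. With $u=\xi-\xi_0$, the result is
$$E(\xi)-E(\xi^\circ)\le\sigma\Big[(1-\alpha)\tau\langle u,\nu\rangle-\Big(1-\frac\alpha2\Big)\tn u^2+\frac{\alpha\tau^2}2\tn\nu^2\Big]+2e^{-2\ell}F_0.$$
The bracket is the sum of a part in the coefficients and a part in the weights. By the inequality $2x'\tilde x\le\|x\|_2^2+\|\tilde x\|_2^2$, the first part is at most $\tau^2L\|\beta^\ast-\bar z\|_2^2/2$. The weight components of $u$ are $\mu_t\rho_t\ge0$, and $\alpha a_t\le\mu_t$. So the second part is at most $\tau\sum_ta_t\rho_t-\frac12\sum_t\mu_t\rho_t^2+\tau^2P^\ast/2$. Adding \eqref{compare}, we get
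$$g_k\le(1-\tau)g_{k-1}+\sigma\tau\sum_ta_t\rho_t-\frac\sigma2\sum_t\mu_t\rho_t^2+\frac{\sigma\tau^2}2P^\ast+2e^{-2\ell}F_0.$$
Next, $\gamma\eta_t=(1-\tau)\gamma\bar\eta_t+\sigma\mu_t\rho_t/q$, and
$$\frac{\sigma\mu_t\rho_t}q-\frac{\sigma\mu_t\rho_t^2}2\le\frac{\sigma\mu_t}{2q^2}=\frac{\tau\gamma\bar\eta_t}2.$$
Since $g_{k-1}\ge0$, it follows that
\begin{equation}\label{contract}
\Gamma_k\le\Big(1-\frac\tau2\Big)\Gamma_{k-1}+\sigma\tau\sum_ta_t\rho_t^k+\frac{\sigma\tau^2}2P^\ast+2e^{-2\ell}F_0.
\end{equation}

\paragraph{Counting rounds.}
Call round $k$ \emph{regular} if $\rho_t^k\le1$ for every $t$ with $a_t>0$. There are fewer than $K$ such $t$. By \eqref{budget}, each of them has $\rho_t^k>1$ in at most $6\ell/\log2\le9\ell$ rounds. So the number of regular rounds is at least $5q\ell-9K\ell\ge5q\ell/2$. Moreover $\rho\le\log(1+\rho)/\log2$ on $[0,1]$. For each $t$ with $a_t>0$, the sum of $\rho_t^k$ over the regular rounds is therefore at most $9\ell$.

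We apply \eqref{contract} in the regular rounds and \eqref{mono} in the others:
$$\Gamma_M\le2F_0\Big(1-\frac\tau2\Big)^{5q\ell/2}+9\sigma\tau\ell P^\ast+\frac{M\sigma\tau^2}2P^\ast+\frac4\tau e^{-2\ell}F_0.$$
The first term is at most $2e^{-\ell}F_0$ because $q\tau\ge4/5$. The two middle terms add up to at most $12\gamma\ell P^\ast$. The last term is at most $2e^{-\ell}F_0$ because $4(q+1)\le2e^\ell$. Since $F(z^M)\le F^\circ+\Gamma_M$ and $\gamma=1/(qm^2)$, the theorem follows. $\square$

\end{document}
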